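# Approximate Fixed Point Clusters: Sharp Existence Bounds for Subadditive and Norm Linkages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the dissimilarity between an element and a subset be obtained from a symmetric non-negative matrix on $n$ elements by a linkage, that is, by a symmetric non-decreasing function which ignores zeros. A fixed point cluster for a threshold $t$ may fail to exist, even when the linkage is the sum of the three largest entries. We allow the members of a cluster to have dissimilarity up to $Kt$, while all other elements must still exceed $t$, and determine the factor $K$ which guarantees existence. In the worst case it is $(1+o(1))\ln n$ for subadditive linkages and $(1+o(1))\ln n/\ln\ln n$ for norms. A simple exchange procedure attains these factors, and improving either leading constant is NP-hard even when an exact cluster exists. For each unbounded linkage we give a necessary and sufficient condition for clusters to exist for all matrices. A norm admits a factor independent of $n$ if and only if it is equivalent to an Orlicz norm.

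**Keywords.** Fixed points; Element-set dissimilarity; Monotone systems; Symmetric norms; Potential functions.

## 1. Introduction

Most clustering methods come with their own idea of what a cluster is. Genkin and Muchnik (1993) showed that several of these ideas are instances of one definition. Let $U$ be a set of $n$ elements, and let $\pi(x,A)$ be an *element-set dissimilarity* (ESD) between $x\in U$ and $A\subseteq U$. A *$t$-cluster* is a fixed point of the transformation

$$V_t(A)=\{x\in U:\ \pi(x,A)\le t\}.$$

Such a definition is useful only if clusters exist. Genkin and Muchnik found three sufficient conditions. The ESD may be non-increasing in $A$, or of ultrametric type, or *integrable*, meaning that $\pi(x,A)=f(A+x)-f(A-x)$ for a set function $f$. They left the general problem open. In particular it remained open for non-decreasing ESD's, which are the subject of monotone system theory (Mullat 1976; Kempner, Mirkin, and Muchnik 1997).

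We study non-decreasing ESD's of the form

$$\pi(x,A)=F(d_{xy}:\ y\in A-x). \tag{1.1}$$

Here $d$ is a symmetric non-negative matrix, and the *linkage* $F$ is a symmetric non-decreasing function which ignores zero entries. No triangle inequality is assumed. The sum and the maximum are linkages, and both always have $t$-clusters. The sum of the three largest entries lies between them, and we shall see that it may have none. The arithmetic mean is not a linkage in this sense.

Since existence is so easily lost, we ask how much compactness must be given up to restore it. For $0<t\le T$, call $A$ a *$(t,T)$-cluster* if

$$\pi(x,A)\le T\quad\text{for all }x\in A, \tag{1.2a}$$

$$\pi(x,A)>t\quad\text{for all }x\in U\setminus A. \tag{1.2b}$$

Equivalently, $V_t(A)\subseteq A\subseteq V_T(A)$. For $T=t$ this is a $t$-cluster. The ratio $T/t$ will be called the *factor*.

Our main result determines the smallest factor that works for all matrices on $n$ elements, including its leading constant.

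| Class of linkages | Factor needed in the worst case |
|---|---|
| Subadditive linkages | $(1+o(1))\ln n$ |
| Norms | $(1+o(1))\ln n/\ln\ln n$ |

Each lower bound is attained by one fixed linkage. We also solve the existence problem for each individual unbounded linkage. Clusters exist for all matrices exactly when an integrable ESD can always be placed between the two thresholds. Within this class, therefore, no existence argument can guarantee more than integrability does.

Fixed point clusters have been developed for statistical models by Hennig (2002). Daniely, Linial, and Saks (2012) studied conditions like (1.2) for the mean distance with $T<t$, where the existence of a non-trivial cluster is an assumption on the data. A $t$-cluster of (1.1) is also a pure equilibrium of a binary game with strategic substitutes. For additive rules, existence follows from an energy function (Hopfield 1982; see Favaron 1985 for graphs). When each player may have a different rule, existence is guaranteed exactly on bipartite networks (Neary 2026). The necessity of additivity, or of a potential, is known for other kinds of games (Kukushkin 2007; Gopalakrishnan, Marden, and Wierman 2014). We know of no earlier bound on the factor for general subadditive linkages or norms.

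Two of our tools are classical. The relation between trades and separating weights comes from threshold logic and weighted voting (Elgot 1961; Taylor and Zwicker 1992). Grouping the entries of a vector by magnitude is a standard way to approximate a symmetric norm within a logarithmic factor (see, e.g., Patton, Russo, and Singla 2023). The new steps are a construction which turns any trade into a matrix without clusters, and sharp inequalities for what a trade can gain.

Section 2 gives the existence criterion. Section 3 proves the upper bounds, and Section 4 shows that they cannot be improved. Section 5 considers factors independent of $n$. A summary concludes the paper.

## 2. A Criterion for the Existence of $(t,T)$-clusters

A *profile* is a finite list of non-negative numbers, taken up to order and up to zero entries. For $s>0$, let $N_v(s)$ be the number of entries of the profile $v$ which are at least $s$.

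A *linkage* assigns to each profile a value in $[0,\infty]$, with $F(\varnothing)=0$ and

$$F(u)\le F(v)\quad\text{whenever }N_u\le N_v .$$

Thus decreasing or deleting entries cannot increase $F$. A linkage is called

- *unbounded* if its value on the one-entry profile $(s)$ tends to infinity with $s$;
- *subadditive* if $F(u,v)\le F(u)+F(v)$, where $(u,v)$ is the concatenation of $u$ and $v$;
- a *norm* if it comes from a norm on finitely supported real sequences which is invariant under permutations and changes of sign.

Every norm is unbounded and subadditive. An example is $S_k$, the sum of the $k$ largest entries. From now on a *matrix* is symmetric and non-negative, and $\pi$ is given by (1.1).

The *exchange procedure* changes a set $A$ one element at a time. A step either adds some $x\notin A$ with $\pi(x,A)\le t$, or removes some $x\in A$ with $\pi(x,A)>T$. No step is possible exactly when $A$ is a $(t,T)$-cluster.

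A *$(t,T)$-trade* is an $r\times r$ table, $r\ge1$, with a profile in each cell, such that

- the concatenation of each row has $F\le t$;
- the concatenation of each column has $F>T$.

To obtain a trade it suffices to have profiles $p_1,\dots,p_r$ with $F\le t$ and $q_1,\dots,q_r$ with $F>T$, such that no positive value occurs more often in the $q$'s than in the $p$'s. Indeed, match the entries of the $q$'s to distinct equal entries of the $p$'s. Put an entry of $q_b$ matched to $p_a$ into cell $(a,b)$, and discard the unmatched entries.

**Proposition 2.1.** *Suppose that an unbounded linkage has an $r\times r$ $(t,T)$-trade with at most $k$ entries in each cell. Then some matrix on $4rk$ elements has no $(t,T)$-cluster.*

*Proof.* Pad every cell with zeros to length $k$, and index its entries by $\mathbb Z_k$. Choose $\omega$ with $F(\omega)>T$. Let $U$ consist of four blocks

$$B_i=\{i\}\times\{1,\dots,r\}\times\mathbb Z_k,\qquad i\in\mathbb Z_4 .$$

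The dissimilarity is $0$ within a block and $\omega$ between $B_i$ and $B_{i+2}$. Between $(i,a,u)$ and $(i+1,b,v)$ it is entry number $v-u$ of cell $(a,b)$. The profile of an element of $B_i$ to $B_{i+1}$ is then a row of the table, and its profile to $B_{i-1}$ is a column.

A $(t,T)$-cluster $A$ would have three properties.

(a) It does not meet both $B_i$ and $B_{i+2}$, by (1.2a).

(b) If it misses $B_{i-1}$ and $B_{i+2}$, then it contains $B_i$. Indeed, the profile of $x\in B_i$ to $A$ is then part of a row, so $\pi(x,A)\le t$.

(c) If it contains $B_i$, then it misses $B_{i+1}$. Indeed, the profile of $x\in B_{i+1}$ to $A$ then includes a column, so $\pi(x,A)>T$.

By (a), $A$ misses one even and one odd block. These are consecutive, and by symmetry we may take them to be $B_2$ and $B_3$. Then $B_0\subseteq A$ by (b), and $A$ misses $B_1$ by (c). Now (b) with $i=3$ gives $B_3\subseteq A$, a contradiction. ■

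The arrangement of the blocks follows a familiar digraph without a kernel, the directed 4-cycle with two-way diagonals. Adding elements at dissimilarity $0$ from all others gives a matrix without $(t,T)$-clusters of any larger size.

**Proposition 2.2.** *For an unbounded linkage and $0<t\le T$, the following are equivalent:*

(i) *every matrix has a $(t,T)$-cluster;*

(ii) *there is no $(t,T)$-trade;*

(iii) *for every matrix there is a real function $\psi$ with $\psi(0)=0$ such that the integrable ESD $\sigma(x,A)=\sum_{y\in A-x}\psi(d_{xy})$ satisfies*

$$\pi(x,A)\le t\ \Rightarrow\ \sigma(x,A)<1,\qquad \pi(x,A)>T\ \Rightarrow\ \sigma(x,A)>1;$$

(iv) *on every matrix the exchange procedure stops, for any initial set and any choice of steps.*

*Proof.* Proposition 2.1 shows that (i) implies (ii).

Assume (ii) and fix a matrix. Represent each profile occurring in (1.1) by the vector of multiplicities of its positive values. Let $P$ be the finite set of such vectors with $F\le t$, and $Q$ the set of those with $F>T$. If $Q$ is empty, take $\psi=0$.

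Otherwise the convex hulls of $P$ and $Q$ are disjoint. If they met, some common point would be a rational convex combination of each set, and clearing denominators would give a trade. Hence there are $\psi$ and $c$ with $\psi\cdot p<c<\psi\cdot q$ for all $p\in P$, $q\in Q$. Since $0\in P$, we have $c>0$. Dividing by $c$ gives (iii).

Under (iii), every step strictly decreases $\sum_{\{x,y\}\subseteq A}\psi(d_{xy})-|A|$, which gives (iv). Clearly (iv) implies (i). ■

For example, take $F=S_3$ and the table

$$\begin{pmatrix}(4)&(4)\\(3,3)&(3,3)\end{pmatrix}.$$

The rows have values $8$ and $9$, and both columns have value $10$. Hence a matrix on 16 elements has no $9$-cluster.

On the other hand, $S_k$ always has $(t,2t)$-clusters. Put $\psi(s)=\max(0,s-t/k)$. The sum of $\psi$ over a profile is at most $t$ if $S_k\le t$, and exceeds $t$ if $S_k>2t$. Summing over a table by rows and by columns shows that no trade exists.

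## 3. Subadditive Linkages and Norms

**Proposition 3.1.** *There are sequences*

$$K_n=(1+o(1))\ln n,\qquad K_n'=(1+o(1))\frac{\ln n}{\ln\ln n},$$

*independent of the linkage, with the following property. Suppose that $F$ is subadditive and $T\ge K_nt$, or that $F$ is a norm and $T\ge K_n't$. Then every matrix on $n$ elements has a $(t,T)$-cluster. Started from the empty set, the exchange procedure reaches one in $O(n\ln\ln n)$ steps, however the steps are chosen.*

The cluster obtained is never empty. It differs from $U$ whenever $\pi(x,U)>T$ for some $x$.

The proof occupies this section. Dividing $F$ by $t$, we assume $t=1$. We write $L=\ln n$ and $\lambda=\ln\ln n$.

### A. Reduction to an inequality

Let $0<\varepsilon\le1$. Consider random profiles $p$ and $q$, each with finitely many outcomes of positive probability and with at most $n$ entries. Call the pair *$\varepsilon$-balanced* if

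- $F(p)\le1$ for every outcome of $p$;
- for each $s>0$, the expected multiplicity of $s$ in $q$ is at most $1+\varepsilon$ times its expected multiplicity in $p$.

In particular, every value occurring in $q$ occurs in some outcome of $p$.

**Lemma.** *If $\mathbf E F(q)\le T$ for every $\varepsilon$-balanced pair, then the exchange procedure, started from the empty set, makes fewer than $n+2n/\varepsilon$ steps.*

*Proof.* Suppose that $\alpha$ additions and $\beta$ removals have led to the set $A$. Then $\alpha-\beta=|A|\le n$. At each step record the profile of the moving element to the rest of the current set.

For $s>0$, the number of pairs in $A$ at dissimilarity $s$ equals the multiplicity of $s$ in the records of additions minus its multiplicity in the records of removals. This difference is therefore non-negative.

Let $p$ and $q$ be uniformly chosen records of an addition and of a removal. If $\beta\ge n/\varepsilon$, then $\alpha\le(1+\varepsilon)\beta$, so the pair is $\varepsilon$-balanced. But $F(q)>T$ for every outcome, contrary to the hypothesis. Hence $\beta<n/\varepsilon$, and $\alpha+\beta\le n+2\beta$ gives the result. ■

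It remains to bound $\mathbf EF(q)$. In both cases we divide the values into levels of three kinds. A level is *thin* if $p$ uses, on average, only a small part of its capacity. It is *overloaded* if $q$ has far more entries there than expected. The other levels are *regular*. Subadditivity allows us to estimate the three parts of $q$ separately.

### B. Subadditive linkages

**Proposition 3.2.** *Let $F$ be subadditive, and let $H_n=1+1/2+\dots+1/n$. Every $\varepsilon$-balanced pair satisfies*

$$\mathbf EF(q)\le(1+\varepsilon)H_n+O(L/\lambda),$$

*with an absolute constant in the last term.*

*Proof.* Let $D$ be the set of positive values occurring in outcomes of $p$. For $s\in D$ put

$$g(s)=\mathbf EN_p(s),\qquad k(s)=\lceil g(s)\rceil,\qquad M(s)=\max_p N_p(s)\ge k(s).$$

By monotonicity,

$$F(v)\le1\quad\text{if $v$ has at most $M(s)$ entries, all at most $s$.} \tag{3.1}$$

Let $u$ be a non-empty profile with values in $D$. List its entries in decreasing order and cut the list into groups. A group beginning with $s$ receives $k(s)$ entries, except that the last group may be shorter. Let $k_1\le\dots\le k_b$ be these capacities. By (3.1), $F(u)\le b$.

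Each entry $s$ of group $i<b$ has $k(s)\le k_{i+1}$. Therefore

$$\sum_{s\in u}\frac1{k(s)}\ \ge\ \sum_{i<b}\frac{k_i}{k_{i+1}}\ \ge\ b-1-\ln\frac{k_b}{k_1},$$

where entries are counted with multiplicity. It follows that

$$F(u)\le\sum_{s\in u}\frac1{k(s)}+1+\ln\frac{k_b}{k_1}. \tag{3.2}$$

As $s$ decreases through $D$, the increment of $g$ at $s$ is the expected multiplicity of $s$ in $p$. Consequently

$$\mathbf E\sum_{s\in q}\frac1{k(s)}\le(1+\varepsilon)\int_0^n\frac{dz}{\lceil z\rceil}=(1+\varepsilon)H_n. \tag{3.3}$$

We shall apply (3.2) only to the overloaded levels, which are few.

Let $J=\lceil\log_2n\rceil$, $h=\lceil\frac12\log_2J\rceil$ and $R=2^h$, where $n\ge3$. Level $0$ consists of the values with $g(s)\le1$. For $1\le j\le J$, level $j$ consists of those with $2^{j-1}<g(s)\le2^j$. Empty levels are ignored.

Let $Q_j$ be the number of entries of $q$ in level $j$. Then $\mathbf EQ_j\le2^{j+1}$. A single entry has $F\le1$, so level $0$ contributes at most $2$ in expectation. For $j\ge1$, let $s_j$ be the largest value in level $j$.

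*Thin levels* are those with $M(s_j)>R2^j$. Divide $1,\dots,J$ into $\lceil J/h\rceil$ runs of at most $h$ consecutive indices. Let $j$ be the first thin index in a run. The entries of $q$ in the thin levels of this run are at most $s_j$, and their expected number is less than $2^{j+h+1}=2R2^j$. Cut them into groups of size $M(s_j)$. By (3.1), the run contributes at most $3$ in expectation. The total is at most $3\lceil J/h\rceil$.

*Overloaded levels* are the non-thin levels with $Q_j>R2^j$. A given level is overloaded with probability at most $2/R$. Within one level, $k_b/k_1\le2$. By (3.2) and (3.3), these levels contribute at most $(1+\varepsilon)H_n+4J/R$ in expectation.

*Regular levels* are the remaining ones. Let $u$ be the part of $q$ lying in them. If $s$ is an entry of $u$ in level $j$, then

$$N_u(s)\le\sum_{i=1}^jR2^i<R2^{j+1}.$$

Let $z$ be the concatenation of $c=\lceil16R\ln(2J)\rceil$ independent copies of $p$. For a non-thin level $j$, the quantity $N_z(s_j)/(R2^j)$ is a sum of independent variables in $[0,1]$, with mean greater than $c/(2R)$.

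By the Chernoff bound, such a sum with mean $a$ is less than $a/2$ with probability at most $e^{-a/8}$ (Dubhashi and Panconesi 2009, Ch. 1). Here that probability is at most $1/(2J)$. Hence some outcome of $z$ satisfies

$$N_z(s_j)\ge c\,2^{j-2}\ge R2^{j+1}$$

for all non-thin $j$. For this outcome $N_u\le N_z$, and so $F(u)\le F(z)\le c$.

Adding the contributions, we obtain

$$\mathbf EF(q)\le(1+\varepsilon)H_n+2+3\lceil J/h\rceil+4J/R+\lceil16R\ln(2J)\rceil .$$

All terms after the first are $O(L/\lambda)$. ■

### C. Norms

For norms, thin and overloaded levels can both contribute to the leading term. We shall bound their contributions by two quantities whose sum does not depend on the norm.

**Proposition 3.3.** *Let $F$ be a norm, $\rho>1$, $R\ge1$, and $J=1+\ln n/\ln(1+\varepsilon)$. Every $\varepsilon$-balanced pair satisfies*

$$\mathbf EF(q)\le(1+\varepsilon)\left[(1+\varepsilon)\left(2+\frac{\ln n}{\ln\rho}\right)+1+R+\frac{4J\rho}{R}\right].$$

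*Proof.* Let $\varphi(k)$ be the norm of a profile of $k$ ones. Rescaling the norm and the entries in opposite directions, we may assume $\varphi(1)=1$. Then $\varphi(n)\le n$, and all entries of $p$ and $q$ are at most $1$.

We use two elementary inequalities. Write $|v|$ for the sum of the entries of $v$. For every integer $k\ge1$,

$$F(v)\le\varphi(k)\max\Big(\max_iv_i,\ \frac{|v|}{k}\Big),\qquad S_k(v)\le\frac{k}{\varphi(k)}F(v). \tag{3.4}$$

The first holds because the polytope $\{0\le v_i\le1,\ |v|\le k\}$ has 0–1 vertices. The second follows by keeping the $k$ largest entries and averaging their cyclic shifts. Applied to profiles of ones, it also shows that $k/\varphi(k)$ is non-decreasing.

For $0<s\le1$, let $m(s)$ be the largest $k\le n$ with $s\varphi(k)\le1$, and put

$$\mu(s)=\frac{m(s)}{\varphi(m(s))}.$$

The function $\mu$ is non-increasing, and $1\le\mu(s)\le n/\varphi(n)$. The first inequality in (3.4), with $k=m(s)$, gives

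$$F(v)\le c+\frac{|v|}{\mu(s)}\quad\text{if all entries of $v$ are at most $cs$.} \tag{3.5}$$

An outcome of $p$ has at most $m(s)$ entries which are at least $s$. The second inequality in (3.4) therefore gives

$$\sum_{i:\ p_i\ge s}p_i\le\mu(s). \tag{3.6}$$

Round all positive entries of $p$ and $q$ down to integer powers of $1+\varepsilon$. The pair remains $\varepsilon$-balanced, and $F(q)$ decreases by a factor of at most $1+\varepsilon$. This accounts for the outer factor in the statement.

The entries of $q$ below $1/\varphi(n)$ together have norm at most $1$. Each possible remaining value $w\in[1/\varphi(n),1]$ forms a level, and there are at most $J$ levels. Let $P_w$ and $Q_w$ be the multiplicities of $w$ in $p$ and $q$, and let $g_w=\mathbf EP_w$. Then $\mathbf EQ_w\le(1+\varepsilon)g_w\le2g_w$.

*Thin levels* are those with $Rg_ww<\mu(w)$. Put into class $i$ the thin levels with $\rho^i\le\mu(w)<\rho^{i+1}$. There are at most $1+\log_\rho(n/\varphi(n))$ classes.

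Apply (3.5) with $c=1$ and with $s$ the largest value in class $i$. The part of $q$ in this class has norm at most $1+\rho^{-i}\sum_wQ_ww$. Each of its levels satisfies $\mathbf E(Q_ww)\le2\rho^{i+1}/R$. Hence the expected contribution of all thin levels is at most

$$1+\log_\rho\frac n{\varphi(n)}+\frac{2J\rho}R. \tag{3.7}$$

*Overloaded levels* are the non-thin levels with $Q_w>Rg_w$. A given level is overloaded with probability at most $2/R$. By (3.5) with $s=w/\rho$ and $c=\rho$, it then contributes at most $\rho+Q_ww/\mu(w/\rho)$. The expected total is at most

$$\frac{2J\rho}R+(1+\varepsilon)\,\mathbf E\sum_w\frac{P_ww}{\mu(w/\rho)}.$$

If $w\in(\rho^{-i-1},\rho^{-i}]$, then $\mu(w/\rho)\ge\mu(\rho^{-i-1})$. By (3.6), the levels in this interval add at most $1$ to the last sum, for every outcome of $p$. At most $1+\log_\rho\varphi(n)$ such intervals cover all levels. Hence the expected contribution of the overloaded levels is at most

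$$(1+\varepsilon)\big(1+\log_\rho\varphi(n)\big)+\frac{2J\rho}R. \tag{3.8}$$

*Regular levels* are the remaining ones. For each non-thin level $w$, reserve a separate block of $b_w=\lfloor Rg_w\rfloor$ coordinates. By (3.6), every outcome satisfies $P_w\le\mu(w)/w\le Rg_w$. Thus the entries of $p$ at this level fit into the block.

Place them there in uniformly random positions, and discard all other entries of $p$. The resulting random vector has norm at most $1$, and by convexity so does its expectation. On block $w$ the expectation is constant and equals $wg_w/b_w\ge w/R$.

At a regular level, $Q_w\le b_w$. The regular part of $q$ can therefore be arranged to lie coordinatewise below $R$ times this expectation. Its norm is at most $R$.

Adding $1$, (3.7), (3.8) and $R$ proves the proposition, since the two logarithms sum to $\log_\rho n$. ■

*Proof of Proposition 3.1.* For large $n$ take $\varepsilon=1/\lambda$. Proposition 3.2 gives $\mathbf EF(q)\le(1+o(1))L$.

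In Proposition 3.3 take $R=L/\lambda^2$ and $\rho=L/\lambda^5$. Then $J=O(L\lambda)$, the terms $R$ and $J\rho/R$ are $O(L/\lambda^2)$, and $\ln\rho=(1-o(1))\lambda$. Thus $\mathbf EF(q)\le(1+o(1))L/\lambda$. In both cases the Lemma applies.

For the finitely many remaining $n$, use the following bound, valid for all $n$. Applying (3.2) and (3.3) to the whole of $q$ with $\varepsilon=1$ gives $\mathbf EF(q)\le3(1+\ln n)$. With this factor the procedure stops in fewer than $3n$ steps. ■

The result also has a form which does not require subadditivity.

**Corollary.** *For every linkage, every matrix on $n$ elements and every $t>0$, there is a set $A$ satisfying (1.2b) with the following property. For each $x\in A$, the set $A-x$ can be divided into at most $K_n$ parts $B$, each with $\pi(x,B)\le t$.*

*Proof.* Let $G(v)$ be the least number of parts, each with $F\le t$, into which the profile $v$ can be divided. Put $G(\varnothing)=0$, and $G(v)=\infty$ if no such division exists. Then $G$ is a subadditive linkage, and $G(v)\le1$ if and only if $F(v)\le t$. Take a $(1,K_n)$-cluster for $G$. ■

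## 4. Sharpness of the Bounds

By Proposition 2.1, a lower bound requires only a small trade with a large factor. We write $v_{(1)}\ge v_{(2)}\ge\dots$ for the sorted entries of $v$. Both linkages below are positively homogeneous, so rescaling the matrix transfers the examples to any threshold.

### A. Subadditive linkages

**Proposition 4.1.** *For the subadditive linkage $F(v)=\max_i\,i\,v_{(i)}$, there are matrices on $n$ elements without a $(1,T)$-cluster, where $T=(1-o(1))\ln n$.*

*Proof.* Since $F(v)=\sup_s sN_v(s)$, this linkage is subadditive and unbounded. For large $n$ put

$$r=\lfloor n/4\rfloor,\qquad \ell=\Big\lfloor \frac r{\lceil\log_2r\rceil}\Big\rfloor,\qquad T=\Big\lfloor\frac{H_\ell-1}{1+\ell/r}\Big\rfloor=(1-o(1))\ln n.$$

Take $r$ copies of the profile $(1,1/2,\dots,1/\ell)$, which has $F=1$. From the $r$ entries equal to $1/i$, form $\lfloor r/(Ti+1)\rfloor$ profiles of length $Ti+1$. Each has $F>T$. The number of profiles formed is at least

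$$\sum_{i=1}^{\ell}\frac r{T(i+1)}-\ell\ \ge\ \frac{r(H_\ell-1)}T-\ell\ \ge\ r .$$

Keeping $r$ of them gives a $(1,T)$-trade. The entries in a row are distinct and those in a column are equal, so a cell has at most one entry. Proposition 2.1 yields a matrix on $4r\le n$ elements. ■

### B. Norms

**Proposition 4.2.** *There is a norm $F(v)=\sum_iw_iv_{(i)}$, with fixed weights $w_1\ge w_2\ge\dots>0$, which has the following property. There are matrices on $n$ elements without a $(t,T)$-cluster, where $T/t=(1-o(1))\ln n/\ln\ln n$.*

*Proof.* For $j\ge1$ put

$$h_j=\lceil\log_2(j+2)\rceil,\qquad c_j=h_1h_2\cdots h_j,\qquad m_j=j!\,c_j^3,$$

and define

$$F(v)=\sum_{j\ge1}\frac{c_j}{m_j}S_{m_j}(v).$$

Since $\sum_jc_j/m_j$ converges, this is a norm of the stated form. Its value on $k$ ones is $\varphi(k)=\sum_ic_i\min(1,k/m_i)$.

Passing from $i-1$ to $i$ multiplies $c_{i-1}$ by $h_i\ge2$ and divides $c_{i-1}/m_{i-1}$ by $ih_i^2\ge2$. Estimating the terms with $i<j$ and those with $i>j$ by geometric series, we get

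$$\varphi(rm_j)\le c_j\left(1+\frac2{h_j}+\frac{2r}{(j+1)h_{j+1}^2}\right).$$

For large $r$, let $b=\lceil r/h_r\rceil$ and $\eta=2/h_b+2h_r/h_b^2$. Then $\varphi(rm_j)\le(1+\eta)c_j$ for all $j>b$. Moreover $\eta\to0$, because $h_b\sim h_r\to\infty$.

Form an $r\times r$ table with rows indexed by $j=b+1,\dots,b+r$. Every cell of row $j$ contains $m_j$ entries equal to $1/c_j$. Row $j$ has norm $\varphi(rm_j)/c_j\le1+\eta$. In a column, each of the $r$ corresponding terms $(c_j/m_j)S_{m_j}$ is at least $1$. The table is therefore a $(1+\eta,\,r-1)$-trade.

Proposition 2.1 gives a matrix on $n_r=4r\,m_{b+r}$ elements. Since $b=o(r)$ and $\ln c_{b+r}=O(r\ln\ln r)$, we have $\ln n_r=(1+o(1))\,r\ln r$. Given $n$, take the largest $r$ with $n_r\le n$. Then $r=(1+o(1))\ln n/\ln\ln n$. ■

Zero dissimilarities are not essential in these two examples. Replacing them by $\delta>0$ increases each value of $\pi$ by at most $F(\delta,\dots,\delta)$, with $n$ entries. For small $\delta$ this is absorbed by an arbitrarily small increase of $t$.

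### C. Computation

One might hope to find a better cluster efficiently whenever the data possess one. Unless P = NP, this is impossible in general.

**Proposition 4.3.**

(i) *Fix an unbounded linkage and $0<t\le T$. Either every matrix has a $(t,T)$-cluster, or deciding whether one exists is NP-hard.*

(ii) *Take the linkage of Proposition 4.1 with $\kappa(n)=\ln n$, or that of Proposition 4.2 with $\kappa(n)=\ln n/\ln\ln n$. For fixed $0<\delta<1$, it is NP-hard to distinguish inputs $(d,t)$ on $n$ elements which have a $t$-cluster from those which have no $(t,(1-\delta)\kappa(n)t)$-cluster.*

*Proof.* Let $W$ be a matrix without a $(t,T)$-cluster, and choose $\omega$ with $F(\omega)>T$. Given an instance of 3-SAT, take one element for each literal and one copy of $W$ for each clause. Put dissimilarity $\omega$ between complementary literals. Put it also between a literal and every element of the copy of $W$ for each clause containing that literal. All other new dissimilarities are $0$.

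The true literals of a satisfying assignment form a $t$-cluster, and hence a $(t,T)$-cluster. Conversely, let $A$ be a $(t,T)$-cluster. It contains no complementary pair. It contains a literal of every clause, since otherwise its intersection with the corresponding copy of $W$ would be a $(t,T)$-cluster of $W$. Thus the formula is satisfiable. This proves (i).

For (ii), let $s$ be the total number of variables and clauses, and let $C$ be a fixed integer. Take for $W$ the matrix on $N=s^C$ elements from Proposition 4.1 or 4.2. Its entries and thresholds are rational and computable in time polynomial in $N$.

The resulting matrix has $N\le n\le sN$ elements, so $\kappa(n)\le(1+1/C)\kappa(N)$. For sufficiently large $C$ and $s$, we obtain

$$T/t=(1-o(1))\kappa(N)\ge(1-\delta)\kappa(n).\qquad ■$$

## 5. Factors Independent of the Number of Elements

A constant factor can be secured by restricting either the norm or the matrix.

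Let $\psi:[0,\infty)\to[0,\infty)$ be convex and not identically zero, with $\psi(0)=0$. The associated *Orlicz norm* is

$$\|v\|_\psi=\inf\Big\{c>0:\ \sum_i\psi(v_i/c)\le1\Big\}$$

(Lindenstrauss and Tzafriri 1977, Ch. 4). We allow $\psi$ to vanish near zero. Two norms are *equivalent* if their ratio lies between positive constants on non-empty profiles of all lengths.

**Proposition 5.1.** *Let $F$ be a norm. There is a constant $K\ge1$ such that every matrix has a $(t,Kt)$-cluster for every $t>0$ if and only if $F$ is equivalent to an Orlicz norm. For an Orlicz norm itself one may take $K=1$.*

*Proof.* We have $\|v\|_\psi\le t$ exactly when $\sum_i\psi(v_i/t)\le1$. Summing over a table by rows and by columns shows that an Orlicz norm has no $(t,t)$-trade. If $a\|v\|_\psi\le F(v)\le b\|v\|_\psi$, it follows that $F$ has no $(t,bt/a)$-trade. Proposition 2.2 now gives sufficiency.

Conversely, suppose that $F$ has no $(1,K)$-trade. With $\varphi$ as before and $\varphi(0)=0$, define

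$$\psi(s)=\sup_{k\ge1}\frac{\max(0,\ s\varphi(k)-1)}k .$$

This function is finite, convex and not identically zero, and $\psi(0)=0$. We show that

$$\frac1{2K}\|v\|_\psi\le F(v)\le3K\|v\|_\psi. \tag{5.1}$$

First let $F(v)\le1$. Let $k_i$ be the least $k$ with $v_i\varphi(k)>K$. If there is no such $k$, then $\psi(v_i/(2K))=0$, and we discard the entry. Otherwise

$$v_i\varphi(k_i)\le v_i\varphi(k_i-1)+v_i\varphi(1)\le K+1\le2K.$$

The terms with $k<k_i$ in $\psi(v_i/(2K))$ vanish, and $\varphi(k)/k$ is non-increasing. Hence $\psi(v_i/(2K))\le1/k_i$.

Let $r$ be a common multiple of the $k_i$. The entries of $r$ copies of $v$ can be regrouped into $\sum_ir/k_i$ constant profiles, each of norm greater than $K$. Since no trade exists, $\sum_i1/k_i<1$. Thus $\|v\|_\psi\le2K$, which gives the first inequality in (5.1).

Now let $\sum_i\psi(3v_i)\le1$, and put $\ell_i=\sup\{k\ge0:\ v_i\varphi(k)\le1\}$. If $\ell_i$ is finite, the term $k=\ell_i+1$ gives $\psi(3v_i)>2/(\ell_i+1)$. It follows that $\ell_i\ge1$ and $\psi(3v_i)>1/\ell_i$. The sum of $1/\ell_i$ over the finite $\ell_i$ is therefore less than $1$. Replace the infinite $\ell_i$ by integers so large that $\sum_i1/\ell_i\le1$.

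Let $r$ be a common multiple of the $\ell_i$. The entries of $r$ copies of $v$ can be regrouped into at most $r$ constant profiles, each of norm at most $1$. Add empty profiles to make their number $r$. If $F(v)>K$, we would have a trade. Hence $F(v)\le K$, which gives the second inequality in (5.1). ■

**Proposition 5.2.** *If $F$ is a norm and $d$ is a metric, then a $(t,2t)$-cluster exists for every $t>0$.*

*Proof.* Put $c(0)=0$ and $c(k)=tk/\varphi(k)$ for $k\ge1$. Among the sets minimizing

$$\sum_{\{x,y\}\subseteq A}d_{xy}-\sum_{k=0}^{|A|-1}c(k),$$

choose one of largest size, say $k+1$. It is non-empty, since a singleton has the same value as the empty set.

For $x\notin A$ we have $\sum_{y\in A}d_{xy}>c(k+1)$. By (3.4), $\pi(x,A)>t$.

For $x\in A$ we have $\sum_{y\in A}d_{xy}\le c(k)$. If $k=0$, condition (1.2a) is trivial. Otherwise the triangle inequality, summed over $A$, gives $(k+1)d_{xz}\le2c(k)$ for $x,z\in A$. Thus $d_{xz}\le2t/\varphi(k)$, and $\pi(x,A)\le2t$. ■

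We do not know whether the constant $2$ is best possible.

## 6. Summary

For non-decreasing ESD's generated from a symmetric matrix by an unbounded linkage, the only obstruction to guaranteed existence of exact or approximate clusters is a trade. Without a trade, an integrable ESD separates the thresholds and the exchange procedure always stops. With a trade, some matrix has no cluster and recognizing existence is NP-hard.

On $n$ elements, the factor needed to restore existence is asymptotically $\ln n$ for the worst subadditive linkage and $\ln n/\ln\ln n$ for the worst norm. The exchange procedure attains these factors with $O(n^2\ln\ln n)$ evaluations of the ESD. Unless P = NP, no polynomial algorithm improves either leading constant, even on data which have an exact cluster.

A norm has a bounded factor on all matrices exactly when it is equivalent to an Orlicz norm. On metric data the factor $2$ suffices for every norm. All these results concern individual clusters; they do not assert that the clusters cover $U$ or are nested as $t$ grows.
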